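# How far flavour–topology duality extends for Laguerre polynomials in the complex plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akemann's complex extension of the chiral Gaussian Unitary Ensemble was designed so that its orthogonal polynomials are $L_k^a(z^2)$, and so that multiplying the weight by $|z|^2$ raises $a$ by one. We determine how far any positive measure can achieve this for two indices $-1<a<b$, with $b-a$ an integer and $(a,b)\ne(-\frac12,\frac12)$. If $b-a$ is even, the measure lies on the real line. If $b-a$ is odd, planar weights exist and their best possible decay is $\exp[-(\frac{8}{3\pi^2}+o(1))\log^3|z|]$. The construction applies to every sequence of monic polynomials with polynomially bounded zeros, and the optimal constant for this whole class is $\frac4{3\pi^2}$. If only $N$ polynomials are required to be orthogonal at both indices, with Akemann's norms and $\tau$ bounded away from zero, then $N(1-\tau^2)\to0$.

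## 1 Introduction

Exact results for random matrix models with complex eigenvalues often rest on a family of real orthogonal polynomials that stays orthogonal in the plane. The main example is the Hermite family [2, 3], which gives access to the regime of weak non-Hermiticity [4].

The chiral Gaussian Unitary Ensemble (chGUE), which describes the QCD Dirac operator [5], has weight $|x|^{2a+1}e^{-x^2}$ and polynomials $L^a_k(x^2)$. The number $N_f$ of massless flavours and the topological charge $\nu$ enter only through $a=N_f+\nu$. This is called flavour–topology duality. Akemann [1] proposed to keep both features in the plane, using a weight $|z|^{2a+1}W(z)$ with one Gaussian $W$ for all $a$.

The orthogonality stated in [1] turned out to be exact only for $a=\pm\frac12$. Osborn [6] found a weight containing the Bessel function $K_a$. Akemann [7] proved the orthogonality for that weight and pointed out the discrepancy. In this solution $W$ depends on $a$, so duality is lost. We ask whether a different $W$ could have kept it.

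Further planar weights for classical polynomials were found in [8]. The obstructions known to us need extra hypotheses, such as area measure on a bounded domain [9] or completeness of the polynomials in $L^2$ [10]. We know of no earlier sharp bound on the decay of a planar weight when the polynomials are prescribed and their norms are free.

We require Laguerre orthogonality at just two indices, $a>-1$ and $b=a+N_f$, and exclude the Hermite pair $(-\frac12,\frac12)$.

- For even $N_f$ only the chGUE survives (Theorem 1).
- For odd $N_f$ every solution $\sigma$ not carried by the real line satisfies (Theorem 2)
$$\log\int|z|^{2n}d\sigma\ \ge\ \frac{2\pi}{3}\,n^{3/2}-O(n\log n).\tag{1.1}$$
- This bound is attained, up to the error term, by adding a positive correction of arbitrarily small mass to the weight of [1]. It is a case of a sharp theorem for all monic polynomial sequences with polynomially bounded zeros (Theorem 3).
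- Restricting to the first $N$ polynomials, with the norms of [1] and $\tau$ bounded away from zero, forces the weak non-Hermiticity parameter to vanish as $N\to\infty$ (Theorem 4).

The lower bound and the construction both use Newman's product from the rational approximation of $|x|$ [11], with nodes of the type used by Vyacheslavov and Ganelius [12]. Solving a moment problem by a signed measure far from the origin goes back to Pólya and Boas [13]. One step adapts a positivity argument for quasi-analytic functions [14]. We prove all the estimates we need from these sources.

Section 2 defines the model and derives its moment identities. Section 3 proves the lower bound, and section 4 constructs the extremal weight. Section 5 treats the large-$N$ limits, and section 6 concludes.

## 2 The model

We consider the partition function
$$\mathcal Z=\int\prod_{j=1}^Nd\sigma(z_j)\ \prod_{j<k}|z_j^2-z_k^2|^2,\tag{2.1}$$
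where $\sigma$ is a nonzero positive measure on $\mathbb C$ with finite moments. After replacing $Nz^2/2\tau$ by $z^2$, the choice made in [1] is $d\sigma=w^{(a)}d^2z$ with
$$w^{(a)}(z)=|z|^{2a+1}\exp\Big[-\frac{2\tau}{1-\tau^2}\big(|z|^2-\tau\,\mathrm{Re}\,z^2\big)\Big],\qquad0<\tau<1.\tag{2.2}$$
As in [1], adding $N_f$ flavours multiplies $\sigma$ by $|z|^{2N_f}$.

Fix $a>-1$ and an integer $N_f\ge1$, and put $b=a+N_f$. We call $\sigma$ *dual* if
$$\int L_j^c(z^2)\,\overline{L_k^c(z^2)}\ |z|^{2(c-a)}d\sigma=0\qquad\text{for }j\ne k,\ \ c\in\{a,b\}.\tag{2.3}$$
No symmetry or regularity is assumed, and the norms are arbitrary. We call $\sigma$ *real* if it is carried by the real axis. The chGUE weight is real and dual.

The weight (2.2) is dual for $(a,b)=(-\frac12,\frac12)$, by the orthogonality of the Hermite polynomials. This is the only pair with $a^2=b^2$, and **we exclude it from now on**.

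Write $z=\sqrt s\,e^{i\theta}$ and define
$$M_n=\int s^nd\sigma,\quad X_l(n)=\int s^n\cos(2l\theta)\,d\sigma,\quad Y_n=M_n-X_2(n)=2\int s^n\sin^2(2\theta)\,d\sigma.\tag{2.4}$$
The letter $C$ denotes constants independent of the running indices and variables.

Suppose $Y_n=0$ for some $n\ge1$. Then $\zeta=z^2$ is real almost everywhere. By (2.3) with $k=0$, the law of $\zeta$ has the moments of a multiple of $\zeta^ae^{-\zeta}d\zeta$ on $[0,\infty)$. These moments determine a measure on $\mathbb R$. So $\sigma$ is real, and (2.1) is the chGUE.

To obtain identities for the moments we use the Laguerre operator $D=-\zeta\partial_\zeta^2+(\zeta-c-1)\partial_\zeta$. It satisfies
$$DL^c_k=kL^c_k,\qquad D\zeta^j=j\zeta^j-j(j+c)\zeta^{j-1}.$$
By (2.3) it is symmetric on polynomials in $\zeta$ with respect to $s^{c-a}d\sigma$. The real part of $\langle D\zeta^{k+l},\zeta^k\rangle=\langle\zeta^{k+l},D\zeta^k\rangle$ reads
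$$4l\,X_l(n+1)=\big[(n+a+1+l)^2-c^2\big]X_{l-1}(n)-\big[(n+a+1-l)^2-c^2\big]X_{l+1}(n).\tag{2.5}$$
Here $k\ge0$, $l\ge1$ and $n=2k+l-1+c-a\ge1$. Only polynomials of degree at most $k+l$ have been used. For $l=1$ we get
$$c^2Y_n=(n+a+2)^2M_n-(n+a)^2X_2(n)-4X_1(n+1),\qquad n=2k+c-a.\tag{2.6}$$
The right side does not contain $c$. As a check, both sides vanish for the chGUE, where $X_l(n)=\Gamma(n+a+1)$.

If $N_f$ is even, (2.6) holds at $n=N_f$ for both values of $c$. Hence $Y_{N_f}=0$, and we have our first result.

**Theorem 1.** *For even $N_f$ every dual measure is real.*

Among any three flavour numbers two have the same parity. So no non-real measure has Laguerre polynomials for three of them.

Now let $N_f$ be odd. Then (2.6) holds for every $n\ge N_f$, with
$$c^2=\tfrac12(a^2+b^2)-\tfrac12(-1)^n(b^2-a^2).$$
Put $\vartheta=s\,\partial_s$. Solving for the alternating term gives
$$(-1)^nY_n=\int\mathcal U s^n\,d\sigma\quad(n\ge N_f),\qquad\mathcal U=U_0+U_1\vartheta+U_2\vartheta^2.\tag{2.7}$$
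The real functions $U_i(z)$ depend only on $a,b$ and satisfy $|U_i|\le C(1+s)$. Eq. (2.5) with $l=2$ also covers every $n\ge N_f$, and gives
$$|X_2(n+1)|\le Cn^2M_n.\tag{2.8}$$

## 3 The lower bound from orthogonal polynomials

Eq. (2.7) expresses the moments of a positive measure on the negative $s$-axis through integrals over the positive $s$-axis. We will test it on polynomials that are much smaller at $s$ than at $-s$.

Fix $\delta>0$. Our model has $\delta=1$. Put
$$\kappa=\pi/\sqrt\delta,\qquad r_k=e^{\kappa\sqrt k}\quad(k\ge1),\qquad\varphi(u)=\log\coth(|u|/2).$$
Then $|(r+x)/(r-x)|=e^{\varphi(\log x-\log r)}$ for $r,x>0$. The function $\varphi$ is even, decays exponentially and has integral $\pi^2/2$. Hence, uniformly for $t\ge0$,
$$\int_0^\infty\varphi(t-\kappa\sqrt y)\,dy=\frac2{\kappa^2}\int_0^\infty\varphi(t-u)\,u\,du=\delta t+O(1).\tag{3.1}$$

Take $t=\log r_k$. The value of the first integrand at $y=i$ is at most its integral over $[i-1,i]$ if $i>k$, and over $[i,i+1]$ if $i<k$. Therefore
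$$\prod_{i\ne k}\Big|\frac{r_i+r_k}{r_i-r_k}\Big|\le Cr_k^\delta.\tag{3.2}$$

We also need an estimate in the opposite direction. If $n\ge2$ and $I\subset\{1,\dots,n\}$ omits at most two indices, then
$$\prod_{k\in I}\Big|\frac{r_k-x}{r_k+x}\Big|\le Cn^4x^{-\delta}\qquad\text{for }0<x\le r_n/n.\tag{3.3}$$
This is trivial for $x\le1$. Otherwise put $t=\log x$ in (3.1). Removing the range $y>n$ changes the integral by $O(n^{-1/2})$. So does then replacing $\varphi$ by $\min(\varphi,\log n)$, because $\varphi(u)\le\log(1+2/|u|)$. The new integrand is unimodal and lies between $0$ and $\log n$. Its sum over $y=1,\dots,n$ thus differs from its integral by at most $2\log n$. Omitting two terms costs at most another $2\log n$, which proves (3.3).

Now let $\sigma$ be any measure not concentrated at $0$. Assume that, for some operator $\mathcal U$ of the form in (2.7) with $|U_i|\le C(1+s^\delta)$,
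$$(-1)^n\int\mathcal Us^n\,d\sigma\ \ge\ \tfrac12M_n\qquad\text{for all }n\ge m.\tag{3.4}$$
We may take $m\ge2$ even. For large $n$ put
$$F(s)=s^m\prod_{k=1}^n\Big(1+\frac{Qs}{r_k}\Big),\qquad f(s)=F(-s),\qquad Q=n^{2+7/\delta}.$$
Since $F$ has nonnegative coefficients, (3.4) gives
$$\tfrac12\int F\,d\sigma\le\int|\mathcal Uf|\,d\sigma.\tag{3.5}$$

By the Leibniz rule, $\vartheta^if$ for $i\le2$ is a sum of at most $(m+n)^2$ products. In each of them at most two factors $1-Qs/r_k$ are replaced by $-Qs/r_k$. Hence
$$|\mathcal Uf|\le Cn^2(1+s^\delta)F(s)$$
everywhere. By (3.3) we gain a further factor $Cn^4(Qs)^{-\delta}$ when $Qs\le r_n/n$. We split the right side of (3.5) into three ranges.

1. Let $s\le n^{-2}$. Fix $s_0>0$ with $\sigma(s\ge s_0)>0$. Then $F(s)\le(s/s_0)^mF(s_0)\le Cn^{-4}\int Fd\sigma$. This range contributes at most $Cn^{-2}\int Fd\sigma$.
2. Let $n^{-2}<s\le r_n/(nQ)$. Then $|\mathcal Uf|\le Cn^{6+2\delta}Q^{-\delta}F=CF/n$.
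3. Let $s>r_n/(nQ)$. Then $s\ge1$ for large $n$, and $1+Qs/r_k\le(n+1)Qs/r_k$ for all $k\le n$.

The first two ranges can be absorbed into the left side of (3.5). What remains is
$$\tfrac14M_m\le\tfrac14\int F\,d\sigma\le\frac{Cn^2\,[(n+1)Q]^n}{r_1\cdots r_n}\ M_{n+m+\lceil\delta\rceil}.$$
We have $\log(r_1\cdots r_n)\ge\frac23\kappa n^{3/2}$. Thus (3.4) implies
$$\log M_n\ge\tfrac23\kappa\,n^{3/2}-Cn\log n\qquad(n\ge2).\tag{3.6}$$

If $e^{\gamma\log^3(1+|z|)}$ is integrable for some $\gamma>0$, then
$$M_n\le C\sup_{t\ge0}e^{2nt-\gamma t^3}=C\exp\Big[\tfrac23\sqrt{8/(3\gamma)}\ n^{3/2}\Big].$$
So (3.4) also implies
$$\int e^{\gamma\log^3(1+|z|)}d\sigma=\infty\qquad\text{for }\gamma>\frac{8\delta}{3\pi^2}.\tag{3.7}$$

It remains to verify (3.4) for a non-real dual measure with odd $N_f$. By (2.7) we need $Y_n\ge M_n/2$ for large $n$. By (2.8) it suffices to prove
$$\frac{M_{n+1}}{n^2M_n}\longrightarrow\infty.\tag{3.8}$$

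Suppose that (3.8) fails. The ratios $M_{n+1}/M_n$ are nondecreasing, so $M_n\le M_0(Cn^2)^n$ for infinitely many $n$. With $m=N_f+1$ define the smooth even function
$$\Psi(t)=\int\mathcal U\big[s^m\cos(t\sqrt s)\big]\,d\sigma.$$
By (2.7), $\Psi^{(2k)}(0)=Y_{m+k}$, which is positive because $\sigma$ is not real. On the bracket, $\vartheta$ acts as $m+\frac t2\partial_t$. Hence for even $j\ge0$
$$|\Psi^{(j)}(t)|\le C(1+j)^2(1+t^2)\big(M_0+M_{m+2+j/2}\big).\tag{3.9}$$
So there is a constant $H$ with $|\Psi^{(j)}(t)|\le(1+t^2)H^jj!$ for all real $t$ and infinitely many $j$.

Along these $j$, the Taylor polynomials of any fixed derivative of $\Psi$, about any point $t_0$, converge to that derivative on $[t_0,t_0+1/(2H)]$. If all derivatives are nonnegative at $t_0$, they are therefore nonnegative on this interval. Starting from $t_0=0$, they are nonnegative on $[0,\infty)$. Then $\Psi(t)\ge Y_{m+2}t^4/24$, which contradicts (3.9) with $j=0$. This proves (3.8), and we arrive at the lower bound.

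**Theorem 2.** *Let $N_f$ be odd and $(a,b)\ne(-\frac12,\frac12)$. Every non-real dual measure satisfies*
$$\log\int|z|^{2n}d\sigma\ge\frac{2\pi}3n^{3/2}-O(n\log n),\qquad\int e^{\gamma\log^3(1+|z|)}d\sigma=\infty\quad\text{for all }\gamma>\frac8{3\pi^2}.$$

As an example take $N_f=1$. The polynomials $L_k^a(z^2)$ and $zL_k^{a+1}(z^2)$ are then the generalized Hermite polynomials of the weight $|x|^{2a+1}e^{-x^2}$. At $a=-\frac12$ they have Gaussian weights in the plane. For every other $a>-1$ they have no planar weight that is $O(e^{-|z|^\epsilon})$ at infinity, however small $\epsilon>0$ is.

## 4 The extremal weight

We now show that the constants in Theorem 2 are exact. The construction uses very little about Laguerre polynomials, so we carry it out in general.

Fix an integer $d\ge1$ and put $\delta=d/2$. We assume the following.

- **(P)** For each $n\ge0$, $P_n(z)=z^n+\sum_{v=1}^nc_{nv}z^{n-v}$, with $c_{nv}=0$ unless $d$ divides $v$. The zeros of $P_n$ are bounded in modulus by a polynomial in $n$.
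- **(S)** $\sigma_0$ is a positive measure, possibly zero, invariant under rotation by $2\pi/d$, with $\int|z|^nd\sigma_0\le C(n+1)^{Cn}$.

Write $M^0_{nl}=\int z^n\bar z^ld\sigma_0$. We can choose $A\ge1$ such that, with $\beta_n=2(n+1)^A$,
$$|c_{nv}|\le(\beta_n/2)^v,\qquad|M^0_{nl}|\le C\beta_n^{\,n+l}\quad(l\le n).$$

Given diagonal moments $M_{nn}=M_n\ge0$, define the other moments by induction on $n+l$:
$$M_{nl}=-\sum_{v=1}^nc_{nv}M_{n-v,l},\qquad M_{ln}=\overline{M_{nl}}\qquad(n>l).\tag{4.1}$$
Any measure with these moments makes the $P_n$ orthogonal. The same induction, using $\sum_{v\ge1}2^{-v}=1$, shows that $M_{nl}=0$ unless $d$ divides $n-l$, and that
$$|M_{nl}|\le\sum_{i=0}^l\beta_n^{\,n+l-2i}M_i\qquad(l\le n).\tag{4.2}$$
We will fix the diagonal moments by placing masses on circles. We then obtain the other moments by modulating the angular densities.

For the radii and masses put $q=A(d+1)+2$ and
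$$x_k=k^{(q+1)/\delta}r_k,\qquad G(x)=\prod_{k\ge1}\Big(1+\frac x{x_k}\Big)=\sum_{n\ge0}g_nx^n,\qquad\lambda_k=\frac{k^{-q-1}}{G(x_k)}.\tag{4.3}$$
We need three estimates.

First, $x_i/x_k\ge r_i/r_k$ for $i>k$. So the product in (3.2) decreases when the nodes $r_i$ are replaced by $x_i$. This gives
$$\prod_{i\ne k}|1-x_k/x_i|^{-1}\le\frac{Cr_k^\delta}{G(x_k)}=Cx_k^\delta\lambda_k.\tag{4.4}$$

Second, the largest of $n$ distinct indices is at least $n$. Hence $g_n\le g_{n-1}\sum_{i\ge n}x_i^{-1}\le Ce^{-\kappa\sqrt n/2}g_{n-1}$. Since $\sum_{n=i+1}^{i+u}\sqrt n\ge\frac u2\sqrt{i+u}$, it follows that
$$g_{i+u}\le\big(Ce^{-\kappa\sqrt{i+u}/4}\big)^ug_i.\tag{4.5}$$

Third, $G(ex_k)/G(x_k)\le\exp\big(k+e\sum_{i>k}r_k/r_i\big)\le e^{C_1k}$ for a constant $C_1$. Thus $g_nx_k^n/G(x_k)\le\min(1,e^{C_1k-n})$. Splitting the sum at $k=n/(2C_1)$ gives
$$g_n\sum_k\lambda_kx_k^n\le C(n+1)^{-q}.\tag{4.6}$$

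For parameters $0<\eta\le1\le S$ we choose
$$M_n=M^0_{nn}+\eta S^n\sum_k\lambda_kx_k^n.\tag{4.7}$$
Up to eq. (4.12), all constants are independent of $\eta$ and $S$. By (4.6), and by (4.5) with $i=0$, we have $S^{-n}M_n\le C(n+1)^{-q}/g_n$.

The moments still to be supplied are, after scaling,
$$E_{jl}=S^{-l}\big(M_{l+j,l}-M^0_{l+j,l}\big),\qquad j\ge1,\ l\ge0.$$
They vanish for $j<d$. By (4.2) they satisfy
$$|E_{jl}|\le E^*_{jl}:=C\sum_{i=0}^l\beta_{l+j}^{\,j+2(l-i)}\,\frac{(i+1)^{-q}}{g_i},$$
where the term $i=0$ also covers $M^0_{l+j,l}$.

For $j\ge d$ put $p=p(j)=\lfloor(j-d)/2\rfloor$. We claim that
$$\Sigma:=\sum_{j\ge d}\ \sum_{l\ge0}g_{l+p(j)}\,E^*_{jl}<\infty.\tag{4.8}$$
Set $u=l-i+p$. For given $i$ and $u$ there are at most $2(u+1)$ pairs $(j,l)$. They satisfy $j+2(l-i)\le2u+d+1$ and $l+j\le i+2u+d+1$. So (4.5) gives
$$\Sigma\le C\sum_{i,u\ge0}\frac{u+1}{(i+1)^q}\,\big[C(i+u+1)^A\big]^{2u+d+1}\big[Ce^{-\kappa\sqrt{i+u}/4}\big]^u.$$
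The terms with $u=0$ are $O((i+1)^{-2})$. A term with $u\ge1$ is at most $[C(i+u)^{A(d+3)}e^{-\kappa\sqrt{i+u}/4}]^u$. This is below $e^{-\kappa\sqrt{i+u}/8}$ once $i+u$ is large, which proves (4.8).

We realize the $j$-th angular mode by Lagrange interpolation at the nodes $x_k$ with $k>p=p(j)$. Define
$$\prod_{i>p,\ i\ne k}\frac{1-x/x_i}{1-x_k/x_i}=\sum_{l\ge0}\ell^{(p)}_{kl}x^l.$$
The $l$-th coefficient of the numerator has modulus at most $x_1\cdots x_p\,g_{l+p}$. By (4.4), the reciprocal of the denominator has modulus at most $Cx_k^{\delta+p}\lambda_k/(x_1\cdots x_p)$. Since $\delta+p\le j/2$ and $x_k\ge1$,
$$|\ell^{(p)}_{kl}|\le Cg_{l+p}\,x_k^{j/2}\lambda_k.\tag{4.9}$$
Moreover
$$\sum_{k>p}x_k^n\,\ell^{(p)}_{kl}=\delta_{nl}.\tag{4.10}$$
Indeed, for the finite set of nodes $p<i\le L$ with $L>n+p$, this is the interpolation formula for $x^n$. The bound (4.9) holds for these finite products too, because the omitted factors $1-x_k/x_i$ lie in $(0,1)$. Dominated convergence as $L\to\infty$ gives (4.10).

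Now put $\phi_{jk}=0$ for $k\le p(j)$, and otherwise
$$\phi_{jk}=\frac1{\eta\lambda_k(Sx_k)^{j/2}}\sum_{l\ge0}\ell^{(p)}_{kl}E_{jl}.$$
Let $\sigma_S$ be carried by the circles $|z|^2=Sx_k$, and be given on the $k$-th circle by
$$\eta\lambda_k\Big(1+2\,\mathrm{Re}\sum_{j\ge d}\phi_{jk}e^{-ij\theta}\Big)\frac{d\theta}{2\pi}.\tag{4.11}$$
By (4.8) and (4.9), uniformly in $k$,
$$\sum_{j\ge d}|\phi_{jk}|\le C\,\Sigma\,\eta^{-1}S^{-\delta}.\tag{4.12}$$
Choose $S_0$ so large that this is at most $\frac12$ for $S\ge S_0$. Then $\sigma_S$ is positive.

For $j\ge d$, eq. (4.10) gives
$$\int z^{n+j}\bar z^n\,d\sigma_S=S^n\sum_lE_{jl}\sum_{k>p}x_k^n\ell^{(p)}_{kl}=M_{n+j,n}-M^0_{n+j,n}.$$
The double sum converges absolutely by (4.8) and (4.9). For $0<j<d$ both the integral and the required value vanish. The diagonal moments of $\sigma_0+\sigma_S$ are (4.7). Hence $\sigma_0+\sigma_S$ makes the $P_n$ orthogonal.

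Orthogonality is linear in the measure. We may therefore average $\sigma_S$ over $S$ with a continuous probability density $\chi$ supported in $[S_0,2S_0]$. The average has the planar density
$$w_1(z)=\frac\eta\pi\sum_k\frac{\lambda_k}{x_k}\,\chi(S)\Big(1+2\,\mathrm{Re}\sum_{j\ge d}\phi_{jk}e^{-ij\theta}\Big)\bigg|_{S=|z|^2/x_k}.$$
It is continuous, since the sum over $k$ is locally finite and the series in $j$ and $l$ converge uniformly by (4.8). It vanishes for $|z|^2\le S_0$, and its mass is $\eta\sum\lambda_k\le\eta$.

Only indices with $x_k\ge|z|^2/(2S_0)$ contribute, so $w_1(z)\le C/G(|z|^2/(2S_0))$. Finally,
$$-\log g_n\le\log(x_1\cdots x_n)=\tfrac23\kappa n^{3/2}+O(n\log n).$$
This bounds the moments through (4.6). It also bounds $w_1$, through $G(x)\ge g_nx^n$ with $n=\lfloor(\log x/\kappa)^2\rfloor$.

To see that the constant is optimal for every $d$, take
$$P_n=z^n\quad(n<d),\qquad P_{n+d}=z^n\big(z^d-(-1)^n\big)\quad(n\ge0).\tag{4.13}$$
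This sequence satisfies (P). Orthogonality of $P_{n+d}$ to $z^n$ says that $\int z^ds^nd\sigma=(-1)^nM_n$. The case $n=0$ shows that $\sigma$ is not concentrated at $0$. So (3.4) holds with $\mathcal U=\mathrm{Re}\,z^d$, and (3.6) and (3.7) apply. We have proved the following.

**Theorem 3.** *Assume (P) and (S), and let $R,\eta>0$. There is a continuous $w_1\ge0$, of mass at most $\eta$ and vanishing for $|z|\le R$, such that the $P_n$ are orthogonal for $d\sigma=d\sigma_0+w_1d^2z$. As $|z|\to\infty$ and $n\to\infty$,*
$$w_1(z)\le\exp\Big[-\frac{4d}{3\pi^2}\log^3|z|+O\big(\log^2|z|\,\log\log|z|\big)\Big],$$
$$\log\int|z|^{2n}d\sigma\le\frac{2\pi}3\sqrt{\frac2d}\ n^{3/2}+O(n\log n).$$
*For the sequence (4.13), no orthogonality measure improves either leading constant.*

For our model with odd $N_f$ we take $d=2$, $d\sigma_0=w^{(a)}d^2z$ and
$$P_{2k}=(-1)^kk!\,L_k^a(z^2),\qquad P_{2k+N_f}=(-1)^kk!\,z^{N_f}L_k^b(z^2),$$
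with $P_n=z^n$ for odd $n<N_f$. The zeros are $O(\sqrt n)$, so Theorem 3 applies. The weight $w^{(a)}+w_1$ is dual, and its decay attains the constant $8/(3\pi^2)$. Together with Theorem 2 we obtain
$$\log\int|z|^{2n}\big(w^{(a)}+w_1\big)\,d^2z=\frac{2\pi}3\,n^{3/2}+O(n\log n).\tag{4.14}$$

## 5 The weak and strong non-Hermiticity limits

The model (2.1) uses only $N$ polynomials, and its weight may depend on $N$. One might hope to avoid Theorem 2 in this way. Let $\sigma_N$ be a probability measure satisfying (2.3) only for $j,k<N$. Assume that, for a fixed $B$,
$$M_{2N-2}\le(BN)^{2N-2}.\tag{5.1}$$
By Hölder's inequality $M_n\le(BN)^n$ for all $n\le2N-2$. Constants in this section depend only on $a$, $b$ and $B$, and $N$ is large.

For even $N_f$, the derivation of Theorem 1 still gives $Y_{N_f}=0$. For odd $N_f$, eq. (2.7) holds for $N_f\le n\le2N-4$. We apply it to
$$f(s)=s^mT_N(1-s/L),\qquad m=N_f+1,\qquad L=2BN,$$
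where $T_N$ is the Chebyshev polynomial. For $i\le2$,
$$|\vartheta^if(s)|\le CN^4s^m\big(1+(2s/L)^N\big).$$
For $s\le2L$ this follows from Markov's inequality $|T_N^{(i)}|\le N^{2i}$ on $[-1,1]$. For $s>2L$ it holds because $T_N^{(i)}$ has all its zeros in $[-1,1]$ and leading coefficient at most $2^NN^i$. Consequently $\int|\mathcal Uf|\,d\sigma_N\le CN^{m+5}$.

On the other side of (2.7) we use $T_N(1+y)\ge\frac12(1+\sqrt{2y})^N$ for $y\ge0$. The result is
$$\int|z|^{2m-4}\,(\mathrm{Im}\,z^2)^2\Big(1+\frac{|z|}{\sqrt{BN}}\Big)^Nd\sigma_N\le CN^{m+5}.\tag{5.2}$$

Put $r=K\log N/\sqrt N$ with $K\ge1$. The disc $|z|\le r$ contributes at most $r^4$ to $\int(\mathrm{Im}\,z^2)^2d\sigma_N$. By (5.2) its complement contributes at most $CN^{2m+3-K/(2\sqrt B)}$. Choosing $K$ large, we find for either parity of $N_f$
$$\int(\mathrm{Im}\,z^2)^2\,d\sigma_N\le C\,\frac{\log^4N}{N^2}.\tag{5.3}$$

We compare this with the norms stated in [1],
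$$\int|L_k^a(z^2)|^2d\sigma_N=\frac{\Gamma(a+1+k)}{\Gamma(a+1)\,k!}\,\tau^{-2k}\qquad(k<N).\tag{5.4}$$
Expanding $\zeta^{N-1}$ in Laguerre polynomials gives
$$M_{2N-2}\le\tau^{2-2N}\,\frac{\Gamma(a+2N-1)}{\Gamma(a+1)}.$$
So (5.1) holds when $\tau$ is bounded away from zero.

Next, $2(\mathrm{Im}\,z^2)^2=|L_1^a|^2-\mathrm{Re}\,(L_1^a)^2$. Polynomials in $\zeta$ of degree less than $N$ have the same averages as for the normalized chGUE weight, so $\int(L_1^a)^2d\sigma_N=a+1$. The left side of (5.3) therefore equals $\frac12(a+1)(\tau^{-2}-1)$. This gives our last result.

**Theorem 4.** *Let $(a,b)\ne(-\frac12,\frac12)$, and let the probability measures $\sigma_N$ satisfy (2.3) for $j,k<N$. Then (5.1) implies (5.3) for large $N$. In particular, if the norms are (5.4) with $\tau=\tau_N\in[\tau_0,1]$ for a fixed $\tau_0>0$, then*
$$N(1-\tau^2)=O\big(N^{-1}\log^4N\big).$$

The weak limit of [1] keeps $\alpha^2=N(1-\tau^2)>0$ fixed. The strong limit keeps $\tau<1$ fixed. For $\tau>0$, no choice of weights realizes the orthogonality relations of [1] at both indices in either limit.

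## 6 Conclusions

We have determined how far Laguerre orthogonality and flavour–topology duality can be combined in the complex plane. A single index is realized by Osborn's weight, which has Gaussian decay. Two indices differing by an even integer force the eigenvalues onto the real line. Two indices differing by an odd integer are always possible, and apart from the Hermite pair the optimal decay is $\exp[-(\frac8{3\pi^2}+o(1))\log^3|z|]$.

The extremal weights restore the polynomials of [1] at two indices, but by Theorem 4 they cannot restore the norms. We have not treated non-integer $b-a$, or different scalings of the argument at the two indices. The optimal term of order $n\log n$ in (4.14) and the optimal rate in (5.3) remain open.
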